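# A Short Proof of the FedMLS Convergence Bound for Every Client Selection Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning under label shift trains a model for a test label distribution that differs from those of the clients. The FedMLS selection rule (Anonymous, 2027) has a non-convex convergence bound for this setting, proved through a Lyapunov analysis of virtual queues and five lemmas. We prove the bound from two short lemmas, without analyzing the selection rule. All selections lie on one sphere, and the bound already pays for moving across that sphere. It therefore holds for every rule and every horizon, with the same constants and with two error terms removed. The companion bound for FedIR reweighting follows as well. Like the original proof, ours takes $L$ to be a smoothness constant of the reweighted local losses. The printed definition of $L$ omits the weights, and we show by example that they are necessary.

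## 1 Introduction

In federated learning (McMahan et al., 2017), a server repeatedly selects a few clients, lets them train locally, and averages their models. When the test label distribution is known, it can guide the selection. FedMLS (Anonymous, 2027) uses virtual queues to bring the time-averaged label distribution of the selected clients close to the test distribution in Kullback–Leibler (KL) divergence.

The main result of that paper, its Theorem 3, bounds the gradient of the test loss along the FedMLS iterates. The proof first shows that the queues are asymptotically near-optimal, using a Lyapunov drift argument and an existence theorem for stationary policies (Neely, 2010, Thm. 4.5). It then extracts a transient time and passes from the time-averaged selection back to individual rounds. Finally, it combines these facts with a long analysis of local SGD.

Passing back to individual rounds introduces a term proportional to $\rho=\sqrt{M(1-M/N)}$, where $M$ of the $N$ clients are selected. But every selection is within $2\rho$ of every average of selections, including the best one. The extra factor of two can be recovered in Pinsker's inequality, so the queues need not be analyzed at all.

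Our contributions are the following.

1. **A Geometric Bound on the Shift:** Lemma 1, proved in a few lines, replaces the Lyapunov argument, the stationary-policy theorem, the transient time, and the averaging step.
2. **A Short Analysis of One Round:** Lemma 2 controls client drift by one linear inequality and yields both convergence theorems of Anonymous (2027).
3. **A Stronger Statement:** The bound holds for all selection rules and all horizons, with a smaller error floor. We also correct the smoothness constant for general reweighting.

## 2 Related Work

Two bodies of work are relevant: (i) selection by label distribution and (ii) SGD with biased updates.

The class-wise assumptions below follow Zhang et al. (2023), who treat a uniform target. Anonymous (2027) extends them to general targets and to reweighted losses such as FedIR (Hsu et al., 2020), and gives the only earlier proof of the theorem that we know. We keep its use of Pinsker's inequality and of the Lipschitz constant of the shift. That paper notes that its $\rho$ term is independent of the policy, and Xu et al. (2026) use the same radius to bound the gradient error of an arbitrary client subset. Our observation is that this term makes the analysis of the policy unnecessary.

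Our one-round analysis uses standard ideas. The descent step is that of biased SGD (Ajalloeian and Stich, 2020). The weighted Cauchy–Schwarz bound on the bias appears in Wang et al. (2020), and class-wise in Wang et al. (2025, Prop. 1). Bounding client drift in terms of itself is also standard (Karimireddy et al., 2020; Wang et al., 2020). We shorten that step by taking a maximum of unsquared norms. General results on arbitrary participation do not directly give the theorem: Wang and Ji (2022) assume uniformly bounded gradient divergence, and Xu et al. (2026) assume bounded second moments.

## 3 Federated Learning System

There are $K$ classes and $N$ clients. The test label distribution $p=(p_k)_{k=1}^K$ has positive entries. The test loss $f=\sum_k p_k f_{test,k}$ is bounded below by $f_{\min}$.

Client $n$ has label proportions $p_{n,k}$ and nonnegative weights $\lambda_{n,k}$, normalized so that $q_{n,k}=\lambda_{n,k}p_{n,k}$ defines a probability vector $q_n$. Its loss is $f_n=\sum_k q_{n,k}f_{n,k}$.

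In round $t$, the server picks $S(t)$ from $\mathcal S=\{S\in\{0,1\}^N:\sum_n S_n=M\}$. Each selected client starts at $w_n(t,0)=w(t)$ and takes $I$ steps, after which the models are averaged:

$$w_n(t,i+1)=w_n(t,i)-\frac{\eta}{I}\,g_n(w_n(t,i)),\qquad w(t+1)=\frac1M\sum_{n:S_n(t)=1}w_n(t,I).$$

Every stochastic gradient $g_n$ uses a fresh sample. We write $\Delta=f(w(0))-f_{\min}$.

## 4 Client Selection

### 4.1 Label distribution shift

Let $\mathcal P$ be the convex hull of $\mathcal S$. For $s\in\mathcal P$, define

$$q(s)=\frac1M\sum_n s_nq_n,\qquad D(s)=\mathrm{KL}\big(p\,\|\,q(s)\big),\qquad R(s)=\|q(s)-p\|^2 .$$

Let $L_D$ be any Lipschitz constant of $D$ on $\mathcal P$, and let $R_{\max}$ be any upper bound for $R$ on $\mathcal S$.

The quantity $R_{\max}(M)=(\|\mu\|+\phi(N-M)/M)^2$ of Anonymous (2027) is such a bound. There, $\mu$ is the mean of the vectors $v_n=q_n-p$, and $\phi(N-M)$ is the largest norm of a sum of $N-M$ of the vectors $v_n-\mu$. The bound is the triangle inequality applied to
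$$q(S)-p=\mu-\frac1M\sum_{n:S_n=0}(v_n-\mu).$$
That paper also writes $\phi$ in an uncentered form, for which $\phi(N-M)/M=\max_{S}\|q(S)-p\|$ and the bound is immediate.

### 4.2 Selection rules

A *selection rule* chooses $S(t)\in\mathcal S$, possibly at random and depending on the past, before the samples of round $t$ are drawn. FedMLS, with any trade-off parameter $V>0$, is one example.

Its benchmark $D_\lambda^{opt}$ is the infimum of $\limsup_{T}\mathbb E\,D\big(\frac1T\sum_{t<T}S(t)\big)$ over rules that meet prescribed minimum selection rates. Averages of selections lie in $\mathcal P$, so

$$D_\lambda^{opt}\ \ge\ \min_{\mathcal P}D\ \ge\ 0. \tag{1}$$

We need no other property of FedMLS or of $D_\lambda^{opt}$.

## 5 Analytical Performance

The following conditions are required for all $w$, $n$ and $k$.

**Assumption 1** (Smoothness). *The gradients $\nabla f$ and $\nabla f_n$ are $L$-Lipschitz.*

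**Assumption 2** (Noise). *$\mathbb E\,g_n(w)=\nabla f_n(w)$ and $\mathbb E\|g_n(w)-\nabla f_n(w)\|^2\le\sigma^2$.*

**Assumption 3** (Dissimilarity between classes). *$\sum_k p_k\|\nabla f_{test,k}(w)\|^2\le\beta^2\|\nabla f(w)\|^2+\gamma^2$, where $\beta^2\ge1$.*

**Assumption 4** (Similarity within classes). *$\|\nabla f_{n,k}(w)-\nabla f_{test,k}(w)\|\le\varphi$.*

Fix any $C\ge\max_k 1/p_k$, such as the original choice $C=\max_k1/p_k^2$, and set

$$B=\max_n\sum_k\frac{q_{n,k}^2}{p_k},\qquad H=\frac12-\beta^2CR_{\max},\qquad \rho=\sqrt{M\Big(1-\frac MN\Big)}.$$

As in the original, $I\ge2$, since the learning rates below are undefined at $I=1$. The main result is proved in Appendices A and B.

**Theorem 1.** *Let Assumptions 1–4 hold and let $H>0$. Take any selection rule, any $T\ge1$, and $\eta=\eta_{max}/\sqrt T$ with $\eta_{max}=\frac{1}{2L\sqrt{I(I-1)(1+8\beta^2B/H)}}$. Then*

$$\begin{aligned}
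\min_{0\le t<T}\mathbb E\|\nabla f(w(t))\|^2\le{}&\frac{16\eta_{max}^2L^2I(I-1)}{HT}\Big(\frac{\sigma^2}{2I}+2\varphi^2+2B\gamma^2\Big)\\
&+\frac1{H\sqrt T}\Big[\frac{2\eta_{max}\sigma^2L}{MI}+\frac{2\Delta}{\eta_{max}}\Big]
+\frac4H\Big[\varphi^2+\gamma^2C\big(D_\lambda^{opt}+L_D\rho\big)\Big].
\end{aligned}$$

Theorem 3 of Anonymous (2027) follows at once. It is the same inequality, restricted to FedMLS and to $T$ beyond a transient time, with the positive quantity $N/V+\epsilon$ added to $D_\lambda^{opt}$.

The same argument gives Theorem 4 of that paper, as shown in Appendix C.

**Theorem 2.** *Let Assumptions 2–4 hold, let $\nabla f$ be $L$-Lipschitz, and use the FedIR weights $\lambda_{n,k}=p_k/p_{n,k}$, where all $p_{n,k}>0$. Take any selection rule, any $T\ge1$, and $\eta=\eta_{max}/\sqrt T$ with $\eta_{max}=\frac1{2L\sqrt{I(I-1)(1+8\beta^2)}}$. Then*

$$\begin{aligned}
\min_{0\le t<T}\mathbb E\|\nabla f(w(t))\|^2\le{}&\frac{32\eta_{max}^2L^2I(I-1)}{T}\Big(\frac{\sigma^2}{2I}+2\varphi^2+2\gamma^2\Big)\\
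&+\frac1{\sqrt T}\Big[\frac{4\eta_{max}\sigma^2L}{MI}+\frac{4\Delta}{\eta_{max}}\Big]+8\varphi^2 .
\end{aligned}$$

**The smoothness constant.** Anonymous (2027) assumes that $\nabla f_{n,k}$ is $L_{n,k}$-Lipschitz and $\nabla f$ is $L_{test}$-Lipschitz, and defines

$$L=\max\Big\{L_{test},\ \max_n\sum_k p_{n,k}L_{n,k}\Big\}. \tag{2}$$

The proof of its Lemma 2 then uses that $\nabla f_n$ is $L$-Lipschitz, which is our Assumption 1.

Theorem 1 holds with (2) exactly as printed in two cases. Without reweighting, (2) implies Assumption 1. With the weights of Theorem 2, only $L\ge L_{test}$ is needed (Appendix C). For general weights, $p_{n,k}$ in (2) should read $\lambda_{n,k}p_{n,k}$, which again gives Assumption 1. Appendix D shows that no proof can avoid a correction.

**Proposition 1.** *With $L$ defined literally by (2), there are weights $\lambda$ for which Theorem 3 of Anonymous (2027) is false.*

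## 6 Conclusion

The FedMLS convergence bound follows from the diameter of the set of selections and one biased gradient step. Since it holds for every selection rule, it does not by itself distinguish FedMLS from other rules. This does not affect the separate guarantee on the time-averaged shift of FedMLS, or its reported experimental gains. A convergence bound explaining those gains would have to exploit more about the selected sequence, such as cancellation of bias across rounds.

## A Preliminary Lemmas

Besides the triangle and Cauchy–Schwarz inequalities, we use two textbook facts:

- Pinsker's inequality: $\frac12\|q-p\|_1^2\le\mathrm{KL}(p\|q)$ for probability vectors $p$ and $q$.
- If $\nabla f$ is $L$-Lipschitz, then $f(w+x)\le f(w)+\langle\nabla f(w),x\rangle+\frac L2\|x\|^2$.

**Lemma 1.** *Every $S\in\mathcal S$ satisfies $R(S)\le D_\lambda^{opt}+2L_D\rho$.*

*Proof.* The entries of $x=q(S)-p$ sum to zero, so $\|x\|_\infty\le\frac12\|x\|_1$. Hence
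$$R(S)\le\|x\|_\infty\|x\|_1\le\tfrac12\|x\|_1^2\le D(S).$$
Every point of $\mathcal S$ has squared distance $M-M^2/N=\rho^2$ from $\frac MN\mathbf 1$, so $\mathcal P$ has diameter at most $2\rho$. Thus $D(S)\le\min_{\mathcal P}D+2L_D\rho$, and (1) completes the proof. □

Let $\mathbb E_t$ denote expectation conditional on $S(t)$ and all earlier rounds.

**Lemma 2.** *Let Assumptions 1–4 hold, and let $\eta>0$ satisfy $32\beta^2B\eta^2L^2\le H$. Then*

$$\mathbb E_t f(w(t+1))-f(w(t))\le\frac\eta2\Big(E(t)-H\|\nabla f(w(t))\|^2\Big)+\frac{\eta^2\sigma^2L}{MI},$$

*where $E(t)=4\varphi^2+2\gamma^2CR(S(t))+16\eta^2L^2\big(\sigma^2/I+\varphi^2+B\gamma^2\big)$.*

*Proof.* Write $w=w(t)$, $w_{n,i}=w_n(t,i)$, $R=R(S(t))$, $G=\nabla f(w)$ and $\Gamma=\sqrt{\beta^2\|G\|^2+\gamma^2}$. The index $n$ runs over the selected clients, and $0\le i<I$. We measure random vectors in the norm $\|X\|_*=(\mathbb E_t\|X\|^2)^{1/2}$.

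The noise terms $z_{n,i}=g_n(w_{n,i})-\nabla f_n(w_{n,i})$ are martingale differences. They are therefore centered and orthogonal, and a sum of $m$ of them has norm at most $\sigma\sqrt m$. Also, $B\ge1$ by Cauchy–Schwarz, $\beta^2\ge1$ and $H\le\frac12$, so $\eta L\le\frac18$.

*Bias.* For any $a\in\mathbb R^K$, Cauchy–Schwarz and Assumption 3 give
$$\Big\|\sum_k a_k\nabla f_{test,k}(w)\Big\|\le\Big(\sum_k \frac{a_k^2}{p_k}\Big)^{1/2}\Gamma.$$
By Assumption 4, $\nabla f_n(w)$ is within $\varphi$ of $\sum_kq_{n,k}\nabla f_{test,k}(w)$. Taking $a=q_n$ and then $a=q(S(t))-p$ yields

$$\|\nabla f_n(w)\|\le\varphi+\sqrt B\,\Gamma,\qquad\Big\|\frac1M\sum_n\nabla f_n(w)-G\Big\|\le\varphi+\sqrt{CR}\,\Gamma. \tag{3}$$

*Drift.* Let $d=\max_{n,i}\|\nabla f_n(w_{n,i})-\nabla f_n(w)\|_*$. This is finite because each local step preserves square integrability. Since $w-w_{n,i}=\frac\eta I\sum_{j<i}\big(\nabla f_n(w_{n,j})+z_{n,j}\big)$, Assumption 1 and (3) give

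$$d\le L\max_{n,i}\|w_{n,i}-w\|_*\le\eta L\big(d+\varphi+\sqrt B\,\Gamma+\sigma/\sqrt I\big). \tag{4}$$

Solve for $d$ using $\eta L\le\frac18$, and square. As $3(8/7)^2<4$, we get $d^2\le4\eta^2L^2(\varphi^2+B\Gamma^2+\sigma^2/I)$.

*Descent.* We have $w(t+1)=w-\eta(u+z)$, where $u$ and $z$ are the averages of $\nabla f_n(w_{n,i})$ and $z_{n,i}$ over the $MI$ pairs $(n,i)$. By (3),

$$\|u-G\|_*\le\varphi+\sqrt{CR}\,\Gamma+d. \tag{5}$$

Therefore
$$\|u-G\|_*^2\le4\varphi^2+2CR\,\Gamma^2+4d^2\le E(t)+(1-H)\|G\|^2,$$
because the coefficient of $\|G\|^2$ is $2\beta^2CR+16\beta^2B\eta^2L^2\le(1-2H)+H/2$.

Finally, smoothness, $\mathbb E_tz=0$ and $\eta L\le\frac12$ give

$$\begin{aligned}
\mathbb E_tf(w(t+1))-f(w)&\le-\eta\,\mathbb E_t\langle G,u\rangle+\eta^2L\big(\|u\|_*^2+\|z\|_*^2\big)\\
&\le\frac\eta2\big(\|u-G\|_*^2-\|G\|^2\big)+\frac{\eta^2\sigma^2L}{MI}.
\end{aligned}$$

Inserting the bound on $\|u-G\|_*^2$ proves the lemma. □

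## B Proof of Theorem 1

*Proof.* Since $I(I-1)\ge2$, we have $\eta^2L^2\le H/(64\beta^2B)$, so Lemma 2 applies. Take expectations, sum over $t<T$, and use $f\ge f_{\min}$:

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w(t))\|^2\le\frac1H\Big[\frac{2\Delta}{\eta T}+\frac{2\eta\sigma^2L}{MI}+\frac1T\sum_{t<T}\mathbb E\,E(t)\Big]. \tag{6}$$

By Lemma 1, $D_\lambda^{opt}\ge0$ and $I(I-1)\ge2$,

$$E(t)\le4\Big[\varphi^2+\gamma^2C\big(D_\lambda^{opt}+L_D\rho\big)\Big]+16\eta^2L^2I(I-1)\Big(\frac{\sigma^2}{2I}+2\varphi^2+2B\gamma^2\Big).$$

Substitute this and $\eta=\eta_{max}/\sqrt T$ into (6), and bound the minimum by the average. □

## C Proof of Theorem 2

*Proof.* Here $q_n=p$ for all $n$, so $B=1$ and $R\equiv0$.

First, Lemma 2 now needs only the smoothness of $f$. By Assumption 4, $\|\nabla f_n-\nabla f\|\le\varphi$ everywhere. Redefine $d=\max_{n,i}\|\nabla f(w_{n,i})-G\|_*$. Then $\|\nabla f_n(w_{n,i})-G\|_*\le\varphi+d$. Together with $\|G\|\le\Gamma$, this gives (4) and (5), and the rest of the proof is unchanged.

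Now take $R_{\max}=0$, so that $H=\frac12$. The learning rate satisfies $\eta^2L^2\le1/(64\beta^2)$, so Lemma 2 applies. Thus (6) holds with
$$E(t)\le4\varphi^2+16\eta^2L^2I(I-1)\Big(\frac{\sigma^2}{2I}+2\varphi^2+2\gamma^2\Big).$$
Substituting $\eta=\eta_{max}/\sqrt T$ gives the claim. □

## D Proof of Proposition 1

This example is not used in the proofs above.

*Proof.* Take $N=M=I=2$, $K=3$, exact gradients, and $w(0)=1\in\mathbb R$. Let
$$p=(\tfrac14,\tfrac14,\tfrac12),\qquad q_1=(\tfrac12,0,\tfrac12),\qquad q_2=(0,\tfrac12,\tfrac12).$$
The clients and the test set share the three class losses $\frac12w^2+2h(w)$, $\frac12w^2-2h(w)$ and $\frac12w^2$, where $h$ is chosen below with $|h'|\le3$. Then $f=\frac12w^2$, $f_1=f+h$ and $f_2=f-h$.

Assumptions 2–4 hold with $\sigma=\varphi=0$, $\beta^2=1$ and $\gamma^2=18$. Moreover, $B=\frac32$, $C=16$ and $\Delta=\frac12$. The only possible selection has zero shift. So there is no transient, $R_{\max}(M)=D_\lambda^{opt}=\rho=0$, and $H=\frac12$.

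Given $T$, let $\eta<1$ be the prescribed learning rate for $L=2$. Let $h'$ equal $\eta-3$ on $(-\infty,1-\eta]$, equal $1$ on $[1,\infty)$, and be affine in between. Choose an integer $m\ge8/\eta$. Then $L_{n,1}=L_{n,2}=1+m$ and $L_{n,3}=L_{test}=1$ are valid Lipschitz constants.

Give the clients the label proportions $(\frac1m,0,1-\frac1m)$ and $(0,\frac1m,1-\frac1m)$, with the weights that produce $q_1$ and $q_2$. Formula (2) then gives $L=2$.

Starting at $w=1$, client 2 has zero gradient and stays there. Client 1 has gradient $2$ and moves to $1-\eta$, where its gradient is $-2$, so it returns to $1$. Hence $w(t)=1$ and $|f'(w(t))|^2=1$ in every round.

The claimed bound, however, tends to $2304\,(2/V+\epsilon)$ as $T\to\infty$. It is below $1$ when $V$ and $T$ are large and $\epsilon$ is small. □
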